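# Exact max-min fairness in traffic engineering with a square-root number of linear programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The exact max-min fair allocation of splittable, rate-limited traffic is usually computed by a sequence of linear programs. Danna, Mandal and Singh bounded the length of this sequence by $O(K+K\log(|C|/K))$, where $C$ is the set of commodities and $K$ is the number of saturated arcs. We give a deterministic algorithm that solves $O(\sqrt K)$ linear programs. All their coefficients are $0$ or $\pm1$, and each has $O(N+|C|\log N)$ nonzeros, where $N$ is the number of nonzeros of the flow model. A randomized variant keeps the size at $O(N)$ and solves $O(|C|^\epsilon+\sqrt{K\log|C|})$ programs in expectation, for any fixed $\epsilon>0$. We also prove a trade-off between the number and the size of the programs, and a square-root lower bound for deterministic schemes that weight the sorted allocations without looking at the paths. The algorithms need exact primal and dual solutions and perform $O(N^3)$ arithmetic operations between two programs.**

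## I. Introduction

When a backbone network cannot carry all the traffic offered to it, the operator must decide who receives less. A common rule is max-min fairness: the smallest allocation is made as large as possible, then the second smallest, and so on. The allocation is recomputed after changes in traffic or topology, so the cost of computing it matters.

We use the model of Danna, Mandal and Singh [1]. The network has a set $A$ of capacitated arcs and a set $C$ of commodities. Each commodity may be split over several paths and may receive any bandwidth up to its demand. We write $K=|A_{sat}|$ for the number of saturated arcs and $N$ for the number of nonzero coefficients in the flow constraints.

Two families of exact methods are known. Sequential methods [2], [3] solve one linear program (LP) per allocation level, and so need up to $|C|$ programs. The main theorem of [1] lowers this to $O(K+K\log(|C|/K))$ by searching over the demands. Later systems gain speed by approximation [4], [5] or by iterating toward the optimum [6], and [6] still uses [1] as its exact baseline.

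One-shot methods maximize a weighted sum of the sorted allocations. Weights that decrease fast enough reproduce a lexicographic order [7], [8], and Namyar et al. [5] combine such weights with a sorting network to obtain a single exact LP. The difficulty then moves into the weights. We show in Section IV that weights set in advance need $\Omega(K|C|)$ bits in the worst case.

To compare the two families, we require all coefficients to be $0$ or $\pm1$, as they are in [1], and we measure an LP by its number of nonzeros. Long weights must then be built by repeated doubling, a standard device (see [9]). In this measure, each earlier method pays a factor $K$ in either the number or the size of its programs.

TABLE I. Exact algorithms, written with coefficients in $\{0,\pm1\}$.

| Method | Number of LPs | Nonzeros per LP |
|---|---|---|
| Linear search [2], [3] | $O(\lvert C\rvert)$ | $O(N)$ |
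| Binary and linear search [1] | $O(K+K\log(\lvert C\rvert/K))$ | $O(N)$ |
| One shot [5], weights set in advance | $1$ | $N+\Omega(K\lvert C\rvert)$, worst case |
| Theorem 1 | $36\sqrt K+3$ | $O(N+\lvert C\rvert\log N)$ |
| Theorem 2 | $O(\lvert C\rvert^\epsilon+\sqrt{K\log\lvert C\rvert})$, expected | $O(N)$ |

This paper makes four contributions.

- We compute the exact fair allocation with $O(\sqrt K)$ programs of nearly linear size. To our knowledge, this is the first bound sublinear in $K$ for such programs. It extends to importance weights and concave piece-wise linear utilities, with sizes that also depend on the weights and breakpoints.
- We use randomization to reduce the size to $O(N)$. If $|C|$ is polynomial in $|A|$, the expected number of programs is $O(\sqrt{|A|\log|A|})$.
- We give a trade-off that runs from the bound of [1] to a constant number of larger programs.
- We prove a square-root lower bound for a restricted class of weighting schemes.

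The idea is to use weights that are too short to be safe, and to check the answer. A check can fail only if the constraints about to become tight contain a large exchange rate. Exchange rates met at different stages multiply to a ratio of two determinants, which is at most $N^K$, so failures are rare. We borrow the weighted objective from [5], [7], the linear description of comparators from Goemans [10], and the notion of circuit imbalance from [11]. The new parts are the check, the adaptive choice of weights and the amortized analysis.

Like the theorems of [1], our results count programs. The programs of Theorem 1 contain auxiliary quantities with $\Theta(|C|\log N)$ bits, so we assume exact arithmetic and make no claim about floating-point solving times.

Section II sets up the model. Section III presents the algorithm and its extensions. Section IV studies the trade-off, and Section V lists open questions.

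## II. Linear programming framework for max-min fairness

Let $x$ be the vector of all variables in the path formulation or the arc formulation. The allocation of commodity $d$ is the coordinate $X_d=e_d\cdot x$, and its demand is $D_d$. The feasible set is the polytope

$$P=\{x:\ g_j\cdot x\le b_j\ \ \forall j\in J\},$$

where an equation is written as two inequalities and zero rows are omitted. The capacity rows, indexed by $A\subseteq J$, are $0/1$ vectors. The other rows express flow conservation, nonnegativity and demands. In both formulations they form a totally unimodular matrix. We have $0\in P$ and $N\ge\max(2,|C|)$. Logarithms are in base 2.

The max-min fair allocation $X^*$ is the unique feasible allocation whose sorted vector is lexicographically largest [12]. Let $x^*\in P$ be a routing of it. We let $A_{sat}$ contain only the arcs that are saturated in *every* routing of $X^*$.

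A *prefix* is a set of the form $\{d:X_d^*\le t\}$. We use two facts about any $x\in P$.

- **(F1)** If $X\ge X^*$ on a prefix $Z$, then $X=X^*$ on $Z$. Otherwise a small step from $X^*$ toward $X$ would improve the sorted vector.
- **(F2)** If $X=X^*$ on a set $T$ and $X\ge\theta$ outside $T$, then $X^*\ge\theta$ outside $T$. Indeed, deleting common entries does not change the comparison of two sorted vectors.

For a prefix $Z$, the commodities of $U=C\setminus Z$ are called *free*. Define

$$Q(Z)=\{x\in P:\ X_d=X_d^*\ \ \forall d\in Z\}.$$

Let $I(Z)\subseteq J$ be the set of constraints that are tight on all of $Q(Z)$. Let $G(Z)$ be the family of the vectors $g_j$, $j\in I(Z)$, and $e_d$, $d\in Z$. Let $E(Z)$ be its span. These three objects grow with $Z$, and $I(Z)\cap A\subseteq A_{sat}$. The difference of two points of $Q(Z)$ is orthogonal to $E(Z)$.

The sequential methods enlarge $Z$ by maximizing the smallest free allocation and finding the commodities that are blocked at that value. For this last task we use the technique of Freund, Roundy and Todd [13].

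*Lemma 1:* Suppose we are given a prefix $Z$, a point $x\in Q(Z)$ and a number $\tau$ with

$$\min(X_d,\tau)=\min(X_d^*,\tau)\quad\forall d\in U.\tag{1}$$

Let $Z'=Z\cup\{d:X^*_d\le\tau\}$. Then $x\in Q(Z')$. One LP with $O(N)$ nonzeros, all $\pm1$, determines $Z'$ and $I(Z')$.

*Proof:* Let $Q'$ be obtained from $Q(Z)$ by imposing the lower bound $\min(X_d,\tau)$ on each free allocation. It contains $x$ and $x^*$, and $Q'\subseteq Q(Z')$ by (F1). The lower bounds outside $Z'$ are slack at $x^*$, so $Q'$ and $Q(Z')$ coincide near $x^*$. Hence the lower bounds that are tight on all of $Q'$ are those of $Z'\setminus Z$, and the constraints of $J$ that are tight on all of $Q'$ are those of $I(Z')$.

Let $h_i$ be the normals of the inequalities of $Q'$ that are tight at $x$. Maximize $\sum_i\rho_i$ subject to $h_i\cdot\delta+\rho_i\le0$ and $0\le\rho_i\le1$. Feasible directions $\delta$ can be added and scaled. At an optimum, therefore, $\rho_i=0$ exactly when inequality $i$ is tight on all of $Q'$. ∎

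We call this operation *closing at $(x,\tau)$*.

## III. A faster max-min fairness algorithm and its generalizations

### A. Speedup with adaptive rank weights

**The weighted program.** Fix a prefix $Z$, an integer $1\le s\le|U|$ and a power of two $M\ge4$. Let $X_{(i)}$ be the $i$-th smallest free allocation. We maximize over $Q(Z)$ the function

$$f(X)=\sum_{i=1}^s\lambda_iX_{(i)},\qquad\lambda_i=M^{s-i}.$$

For an ordering $\sigma$ of $U$, let $\lambda^\sigma$ assign $\lambda_1,\dots,\lambda_s$ to its first $s$ commodities and $0$ to the others. Then $f(X)=\min_\sigma\lambda^\sigma\cdot X$. Let $\Pi$ be the convex hull of the vectors $\lambda^\sigma$.

To obtain an LP, feed copies $\xi_d=X_d$ of the free allocations into a comparator network with designated outputs $z_1,\dots,z_s$. Following [10], a comparator with inputs $\alpha,\beta$, lower output $\alpha'$ and upper output $\beta'$ is described by

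$$\alpha'+\beta'=\alpha+\beta,\qquad\alpha'\le\alpha,\qquad\alpha'\le\beta.$$

The objective is $\sum_i\lambda_iz_i$. Horner's rule computes it with $O(s\log M)$ equations with coefficients $\pm1$, since $v'=v$ and $v''=v+v'$ double a variable.

Let $\tilde f(\xi)$ be the supremum of the objective for given inputs $\xi$. Say that the network *handles* $\sigma$ if, run on inputs that increase strictly along $\sigma$, it delivers the first $s$ of them to $z_1,\dots,z_s$ in order. Then

$$f(\xi)\le\tilde f(\xi),\qquad\text{and}\qquad\tilde f(\xi)\le\lambda^\sigma\cdot\xi\ \text{ if $\sigma$ is handled.}\tag{2}$$

The first inequality follows by running the network on $\xi$. For the second, fix $k\le s$ and mark the wires that carry the first $k$ commodities of $\sigma$ in the run on $\sigma$. The sum of the marked variables does not increase across a comparator. So $z_1+\dots+z_k$ is at most the sum of those $k$ inputs. Adding these inequalities with multipliers $\lambda_k-\lambda_{k+1}$, where $\lambda_{s+1}=0$, gives (2).

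In this subsection the network repeatedly sorts $2s$ wires, keeps the lower $s$ and takes in $s$ new inputs. It handles every ordering, so $\tilde f=f$. Since $m$ wires can be sorted with $O(m\log m)$ comparators [14], the LP has

$$O(N+|C|\log(2s)+s\log M)\tag{3}$$

nonzeros.

**Its dual solution.** Call $(\pi,\eta)\in\mathbb R^U\times\mathbb R^J$ a *relation* if $\sum_d\pi_de_d-\sum_j\eta_jg_j\in E(Z)$. Let $x$ be optimal. Let $\omega$ and $y$ be optimal multipliers of the equations $\xi_d=X_d$ and of the constraints $J$.

By LP duality, $x$ maximizes $\omega\cdot X$ over $Q(Z)$ with certificate $y$, and $\xi=X$ maximizes $\tilde f(\xi)-\omega\cdot\xi$. The latter maximum is $0$ by homogeneity. Thus $\omega\cdot\xi\ge f(\xi)$ for all $\xi$, which means that $\omega\in\Pi$. We obtain

$$\omega\in\Pi,\qquad\omega\cdot X=f(X),\tag{4}$$

$$(\omega,y)\text{ is a relation},\quad y\ge0,\quad y_j=0\text{ unless }g_j\cdot x=b_j.\tag{5}$$

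Put $\tau=X_{(s)}$. Condition (4) implies

$$|\operatorname{supp}\omega|\ge s,\qquad\{d\in U:X_d<\tau\}\subseteq\operatorname{supp}\omega\subseteq\{d\in U:X_d\le\tau\},\tag{6}$$

$$\sum_{c\in U:\,X_c>X_d}\omega_c\le\frac{\omega_d}{M-1}\quad\forall d\in U.\tag{7}$$

Indeed, $\omega$ is a convex combination of vectors $\lambda^\sigma$ with $\lambda^\sigma\cdot X=f(X)$. Each of them places its weights on $s$ smallest entries of $X$ in nondecreasing order, and so satisfies (6) and (7). Both properties pass to convex combinations.

**The check.** The blocking test of [3] reads one level from a dual solution. Here the dual solution mixes the certificates of many levels. The check in Fig. 1 tries to separate them, starting from the top.

Fig. 1. Check of a weighted solution.

```
(π, η) ← (ω, y)
while π ≠ 0 do
    H ← the commodities with the largest X_d among those with π_d > 0
    Find a relation (π′, η′) that equals π on H, vanishes wherever
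        (π, η) does, and whose nonzero entries outside H belong to
        vectors that are linearly independent modulo E(Z)
    Subtract from (π, η) the largest multiple of (π′, η′)
        that leaves it nonnegative
    if some π_d with d ∉ H has just become 0 then reject
end while
accept
```

The relation $(\pi',\eta')$ exists because, modulo $E(Z)$, the vector $\sum_{d\in H}\pi_de_d$ is spanned by the other vectors in the support of $(\pi,\eta)$. Each step scales all entries in $H$ by the same factor and shrinks the support, so there are $O(N)$ steps.

To implement the check, list the support vectors with the $g_j$ first and then the $e_d$ by increasing $X_d$. Keep the tableau of the basis modulo $E(Z)$ chosen greedily along this list. The relation $(\pi',\eta')$ can be read from the tableau, and deleting a vector takes at most one pivot. The whole check takes $O(N^3)$ arithmetic operations.

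**The algorithm.** Fig. 2 has two parameters, both powers of two: a budget $S$ and a maximum width $\bar s$, with $\bar s\le S$ and $\bar s<2|C|$. At width $s$ it uses the ratio

$$M_s=4\cdot2^{\lceil\log N\rceil S/s}.$$

A smaller width thus gives steeper weights, while $s\log M_s=O(S\log N)$ at every width.

Fig. 2. Adaptive weighting algorithm for max-min fairness.

```
Z ← ∅;  x ← 0;  close at (x, 0);  s ← s̄
while Z ≠ C do
    Solve the weighted program with min(s, |U|) ranks and ratio M_s
    if the check accepts then                       (success)
        close at (x, τ);  s ← min(2s, s̄)
    else                                            (failure)
        s ← s/2
    end if
end while
return x
```

*Theorem 1:* Let $S=\bar s$ be the least power of two that is at least $|C|$. The algorithm of Fig. 2 returns a routing of the max-min fair allocation after at most $36\sqrt{|A_{sat}|}+3$ linear programs. Each has $O(N+|C|\log N)$ nonzero coefficients, all equal to $\pm1$. Up to sign, each right-hand side is $0$, $1$, a capacity, a demand or an entry of $X^*$.

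The proof has four steps. We show that accepted answers are correct, that a rejection requires a large exchange rate, that exchange rates have a bounded product, and that failures are therefore few.

*Lemma 2:* Suppose that $x\in Q(Z)$ and $(\omega,y)$ satisfy (4) and (5). If the check accepts, then (1) holds and closing at $(x,\tau)$ fixes at least $s$ commodities. For $s=1$ the check always accepts.

*Proof:* Go through the values $\theta\le\tau$ that $X$ takes on $U$, in increasing order. Assume inductively that $X_d^*=X_d$ for all free $d$ with $X_d<\theta$. By (F2), all other free commodities have $X_d^*\ge\theta$.

By (6), the set $\{d\in\operatorname{supp}\omega:X_d=\theta\}$ is nonempty. Since the check accepts, this set equals $H$ at some step. At that step $(\pi,\eta)$ is a nonnegative relation and $\eta$ is supported on constraints tight at $x$. Therefore

$$\sum_{d\in H}\pi_d(X_d^*-\theta)=\pi\cdot(X^*-X)=\sum_j\eta_j(g_j\cdot x^*-b_j)\le0.$$

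So $X_d^*=\theta$ on $H$. If $\theta<\tau$, then $H$ contains every free commodity of value $\theta$ by (6), and the induction continues.

At the end we have (1), and $X_d^*\le\tau$ on $\operatorname{supp}\omega$, which has at least $s$ elements. If $s=1$, then $H$ is the whole support of $\pi$ and no rejection can occur. ∎

For prefixes $Z\subseteq Z'$, view the vectors of $G(Z')$ in the quotient space $E(Z')/E(Z)$. Let $\kappa(Z,Z')\ge1$ be the largest absolute value of a coordinate of one of them in a basis chosen among them. Set $\kappa(Z,Z')=1$ if the quotient is trivial. This is the circuit imbalance of the family [11, Proposition 3.1], and it is the exchange rate mentioned above.

We use the conformal decomposition theorem [15], [11, Lemma 2.1]: every vector of a subspace of $\mathbb R^m$ is a sum of nonzero vectors of that subspace that have minimal support and whose nonzero entries agree with it in sign.

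*Lemma 3:* Let $Z^+$ be the smallest prefix that contains $Z$ and $s$ more commodities, and let $\kappa=\kappa(Z,Z^+)$. If $M\ge4\kappa$, then every maximizer $x$ of $f$ over $Q(Z)$ lies in $Q(Z^+)$, and the check accepts for every $(\omega,y)$ satisfying (4) and (5).

*Proof:* Let $\delta=x-x^*$ and $\delta_d=e_d\cdot\delta$. Number the free commodities $1,2,\dots$ by increasing $X_d^*$, breaking ties by increasing $\delta_d$. Write $\delta_d^+$ and $\delta_d^-$ for the positive and negative parts.

*Step 1: gains are bounded by earlier losses.* We claim that

$$\delta_d^+\le\kappa\sum_{c<d}\delta_c^-\qquad\forall d\in Z^+\setminus Z.\tag{8}$$

Map each $\gamma\perp E(Z)$ to the vector $(v\cdot\gamma)_{v\in G(Z^+)}$. Decompose the image of $\delta$ conformally in the range of this map. Consider one term, the image of some $\gamma\perp E(Z)$, and suppose that $\gamma_d>0$.

For $j\in I(Z^+)$ we have $g_j\cdot\delta\le0$, hence $g_j\cdot\gamma\le0$. A small step along $\gamma$ from a relative interior point of $Q(Z^+)$ therefore stays in $P$. Apply (F1) to the prefix $\{c:X_c^*\le X_d^*\}\subseteq Z^+$. It must contain a commodity $c$ with $\gamma_c<0$, and $c$ is free because $\gamma\perp E(Z)$. By conformity, $\delta_c<0<\delta_d$, so $c<d$.

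By minimality of the support, the vectors of $G(Z^+)$ orthogonal to $\gamma$ span a hyperplane of $E(Z^+)/E(Z)$. Choose a basis of this hyperplane among them and add $e_c$. The coordinate of $e_d$ on $e_c$ is then $\gamma_d/\gamma_c$, so $\gamma_d\le\kappa|\gamma_c|$. Thus every term satisfies (8). The terms agree in sign, so their sum does too.

*Step 2: the primal solution is correct.* Optimality of $x$ and (8) give

$$0\le f(X)-f(X^*)\le\sum_{d\le s}\lambda_d\delta_d\le-\Big(1-\frac{\kappa}{M-1}\Big)\sum_{d\le s}\lambda_d\delta_d^-.$$

Hence $f(X)=f(X^*)$ and $\delta_d\ge0$ for $d\le s$. The remaining free members of $Z^+$ tie with commodity $s$ in $X^*$, so they have $\delta_d\ge\delta_s\ge0$. By (F1), $x\in Q(Z^+)$.

*Step 3: the dual solution uses only $G(Z^+)$.* By (5), $x$ maximizes $\omega\cdot X$ over $Q(Z)$. Therefore

$$f(X^*)\le\omega\cdot X^*\le\omega\cdot X=f(X)=f(X^*).$$

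So (4) also holds at $X^*$, and (6) gives $\operatorname{supp}\omega\subseteq Z^+$. For every $x'\in Q(Z^+)$ it follows that

$$0=\omega\cdot(X'-X)=\sum_jy_j(g_j\cdot x'-b_j).$$

Hence $\operatorname{supp}y\subseteq I(Z^+)$.

*Step 4: the check accepts.* Up to sign, the entries of $(\pi',\eta')$ outside $H$ are the coordinates of $\sum_{d\in H}\pi_de_d$ in an independent subfamily of $G(Z^+)$. Each is therefore at most $\kappa\sum_{d\in H}\pi_d$ in absolute value. So a step changes an entry outside $H$ by at most $\kappa$ times the mass that it removes from $H$.

We show by induction on decreasing $X_d$ that $|\pi_d-\omega_d|\le\omega_d/2$ until $d$ enters $H$. Each $c$ with $X_c>X_d$ enters $H$ with mass at most $\frac32\omega_c$. By (7), the total change in $\pi_d$ is at most

$$\frac{3\kappa}{2}\cdot\frac{\omega_d}{M-1}\le\frac{\omega_d}{2}.$$

Thus no positive entry of $\pi$ outside $H$ reaches zero. ∎

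*Lemma 4:* For prefixes $Z_1\subseteq Z_1'\subseteq Z_2\subseteq Z_2'\subseteq\dots\subseteq Z_r'$,

$$\prod_{i=1}^r\kappa(Z_i,Z_i')\le N^K.$$

*Proof:* Consider the chain of subspaces $0\subseteq E(Z_1)\subseteq E(Z_1')\subseteq\dots\subseteq E(Z_r')$, followed by the whole space. For each successive quotient, choose a basis from the family $G(\cdot)$ that generates its upper space. Use unit vectors for the last quotient. For each nontrivial $E(Z_i')/E(Z_i)$, choose the basis so that some $v_i\in G(Z_i')$ has a coordinate of absolute value $\kappa(Z_i,Z_i')$ on a basis vector $u_i$.

All the chosen vectors form a nonsingular square matrix $\Gamma$. Replace every $u_i$ by $v_i$ to obtain $\Gamma'$. The change of basis is block triangular, so

$$|\det\Gamma'|=|\det\Gamma|\prod_i\kappa(Z_i,Z_i').$$

Since $\Gamma$ is integral, $|\det\Gamma|\ge1$. The matrix $\Gamma'$ contains at most $K$ capacity rows, each a sum of at most $N$ unit vectors. Expanding these rows writes $\det\Gamma'$ as a sum of at most $N^K$ determinants of totally unimodular matrices. Hence $|\det\Gamma'|\le N^K$. ∎

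*Lemma 5:* The number $F$ of failures in Fig. 2 satisfies

$$F\le\min\big\{12\sqrt{K|C|/S},\ 4K\big\}.$$

The algorithm solves at most $1+3F+2\lceil|C|/\bar s\rceil$ linear programs.

*Proof:* Let $Z_1,\dots,Z_{F_s}$ be the prefixes at which an attempt of width $s$ fails. Between two such failures there is a success of width $s/2$. It does not end the run, so it fixes at least $s/2$ commodities. Hence

$$F_s\le1+2|C|/s\le4|C|/s.$$

It also follows that $|Z_{i+2}|\ge|Z_i|+s$, so $Z_i^+\subseteq Z_{i+2}$. By Lemma 3, each failure has $\kappa(Z_i,Z_i^+)>M_s/4\ge N^{S/s}$. Lemma 4, applied to the odd indices, gives $(S/s)\lceil F_s/2\rceil\le K$. Therefore

$$F_s\le\min\{2Ks/S,\ 4|C|/s\}.$$

As $s$ runs over the powers of two, the first bound doubles and the second halves. They cross at the value $\sqrt{8K|C|/S}$, so $F\le4\sqrt{8K|C|/S}\le12\sqrt{K|C|/S}$. Summing the first bound over $s\le S$ gives $F\le4K$.

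Each success of width less than $\bar s$ undoes an earlier halving, so there are at most $F$ of these. There are at most $\lceil|C|/\bar s\rceil$ successes of width $\bar s$. The initialization and each failure cost one LP, and each success costs two. ∎

*Proof of Theorem 1:* Condition (1) holds at $(x,\tau)=(0,0)$. By Lemmas 1 and 2, $Z$ is always a prefix, its fixed allocations are correct, and the width never drops below 1. The last closing gives $x\in Q(C)$. The number of programs follows from Lemma 5 with $S=\bar s\ge|C|$, and their size from (3). ∎

*Corollary 1:* The max-min fair allocation can be computed with $O(\sqrt{|A|})$ programs of this form, whatever the number of commodities.

### B. Programs of linear size

The comparator network of Section III-A handles all orderings. We now show that it only has to handle the few orderings that make up one optimal dual solution. A random network of linear size does this with high probability.

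*Theorem 2:* Fix $0<\epsilon<1$. There is a randomized algorithm that always returns a routing of $X^*$ and solves $O(|C|^\epsilon+\sqrt{K\log|C|})$ linear programs in expectation. Each has $O(N)$ nonzeros, all $\pm1$. The constants depend only on $\epsilon$.

*Proof:* Write $n=|C|$. For bounded $n$, the algorithm of Theorem 1 solves $O(1)$ programs of size $O(N)$, so assume that $n$ is large. Let $\bar s$ and $S$ be the largest powers of two not exceeding $n^{1-\epsilon}$ and $N/\log N$, respectively. Then $\bar s\le S$, $S\log N=O(N)$ and $S=\Omega(n/\log n)$. Lemma 5 gives the stated number of attempts. It remains to find, with $O(1)$ expected programs of size $O(N)$, a maximizer of $f$ and multipliers satisfying (4) and (5).

*The network.* Let $h=\lceil4/\epsilon\rceil$. While more than $n/\log^2n$ wires remain, divide them at random into groups of $2h$, keeping any leftover wires. Sort each group and discard its upper half. Finally, sort the remaining $m$ wires with $O(m\log^2m)$ comparators [16]. There are at most $n$ groups and $O(n)$ comparators in total.

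A fixed ordering is handled unless some group receives more than $h$ of its first $s$ commodities. For a given group, this has probability at most

$$\binom{2h}{h}\Big(\frac{s\log^2n}{n}\Big)^h\le(4n^{-\epsilon}\log^2n)^h\le n^{-3}.$$

So any $n$ fixed orderings are all handled with probability at least $1-1/n$.

*The procedure.* Solve the weighted program with this network, and let $v_1$ be its value and $(\omega,y)$ its multipliers. Order the free commodities as $d_1,d_2,\dots$ by nonincreasing $\omega$. In a second LP, maximize $\sum_{i\le s}\lambda_iX_{d_i}$ over $Q(Z)$ subject to

$$X_{d_1}\le\dots\le X_{d_s}\le X_{d_i}\qquad\forall i>s.$$

Let $v_2$ be its value and $x$ its solution. Repeat with a new network unless both values are finite and equal.

*Correctness.* Let $v$ be the maximum of $f$ over $Q(Z)$. By (2), $v_2=f(X)\le v\le v_1$. The duality argument preceding (4) still gives $\omega\in\Pi$. It also shows that the maximum of $\omega\cdot X$ over $Q(Z)$ is $v_1$, with certificate $y$. If $v_1=v_2$, then $x$ maximizes $f$ and $v_1=f(X)\le\omega\cdot X\le v_1$. This gives (4), and complementary slackness gives (5).

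*Probability of stopping.* Before drawing the network, fix optimal solutions $x^0$ and $\omega^0$ of the program of Section III-A. The polytope $\Pi$ has dimension less than $n$, so $\omega^0$ is a convex combination of at most $n$ vectors $\lambda^\sigma$. Suppose that all these orderings are handled. Then (2) gives $\tilde f(X)\le\omega^0\cdot X\le v$ on $Q(Z)$, so $v_1=v$.

Now $v=f(X^0)\le\omega\cdot X^0\le v_1$, so (4), (6) and (7) hold for $X^0$ and $\omega$. If $i\le s$, $i<i'$ and $X^0_{d_i}>X^0_{d_{i'}}$, they give $0<\omega_{d_i}\le\omega_{d_{i'}}/(M-1)$, contrary to the chosen order. Thus $x^0$ is feasible for the second LP, and $v_2=v$. Each repetition stops with probability at least $1-1/n$. ∎

*Corollary 2:* If $|C|\le|A|^c$ for a constant $c\ge1$, then an expected $O(\sqrt{|A|\log|A|})$ programs of size $O(N)$ suffice.

*Proof:* Take $\epsilon=1/(2c)$. ∎

### C. Importance weights

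As in [1], a commodity may have an importance weight $w_d$. Fairness then applies to the levels $X_d/w_d$, and $K$ refers to the weighted fair allocation.

*Theorem 3:* If all $w_d$ lie in $[1,W]$, the weighted fair allocation can be computed with $36\sqrt K+3$ programs, each with $O(N+|C|\log(NW))$ nonzeros. Up to sign, each nonzero is $1$ or one of the $w_d$.

*Proof:* Replace $e_d$ by $e_d/w_d$, and define prefixes and $f$ by levels. Facts (F1) and (F2) and Lemmas 1–3 are unchanged. This scaling multiplies each $\kappa(Z,Z')$ by at most $W$, and Lemma 4 still holds for the unscaled vectors. Multiply every $M_s$ by $2^{\lceil\log W\rceil}$. A failure then implies that the unscaled imbalance exceeds $N^{S/s}$, so Lemma 5 applies. The size follows from (3). ∎

### D. Concave piece-wise linear utility functions

Suppose that commodity $d$ receives $u_d(t)$ at level $t$. Assume that $u_d$ is concave and piece-wise linear, with $u_d(0)=0$, and equals $D_d$ from its last breakpoint on. Then

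$$u_d(t)=\sum_lw_{dl}\min(t,t_d^l),$$

where $w_{dl}>0$ is the drop in slope at the breakpoint $t_d^l$. Split $d$ into parts with weights $w_{dl}$ and demands $w_{dl}t_d^l$ that share its flow variables. This duplicates a column of the conservation constraints and preserves total unimodularity.

*Corollary 3:* Theorem 3 holds for these utility functions, with $N$, $|C|$ and the weight ratio $W$ measured on the split instance.

*Proof:* Take the fair solution of the split instance, and let $r_d$ be the highest level of a part of $d$. A part below its demand must have level $r_d$, since otherwise it could take bandwidth from a higher part. So the parts have levels $\min(r_d,t_d^l)$, and $X_d=u_d(r_d)$.

Suppose that some feasible allocation raises $X_d$ and lowers only commodities $c$ with $r_c>r_d$. Move slightly toward it. Give each gain to a part below its demand, and take each loss from a highest part. This contradicts (F1) for the prefix of parts with level at most $r_d$. ∎

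## IV. Trade-off between the number and the size of the programs

### A. Combining weights with binary search

A smaller budget $S$ gives shorter weights. It is then useful to skip over satisfied demands with the exponential and binary search of [1].

*Theorem 4:* Let $\bar K=K+1$. For every power of two $S$, the fair allocation can be computed deterministically with

$$O\Big(1+\bar K\log\Big(1+\sqrt{\frac{|C|}{\bar KS}}\Big)\Big)$$

linear programs. They use rank weights of $O(S\log N)$ bits and have $O(N+|C|\log(2\min(S,|C|))+S\log N)$ nonzeros, all $\pm1$.

The choice $S=1$ recovers the bound of [1]. Choosing $S$ of order $|A|$, $|C|$ or $|A||C|$ gives $O(\sqrt{|C|})$, $O(\sqrt{\bar K})$ or $O(1)$ programs, respectively.

*Proof:* Take $\bar s$ as large as allowed. If $S\ge|C|$, Lemma 5 gives the result. Otherwise $\bar s=S$, and we insert the following search before each attempt of width $S$.

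Call $t$ *attainable* if some $x\in Q(Z)$ has $X_d=\min(t,D_d)$ for all free $d$. This property is monotone in $t$ and is tested by one LP. Sort the free demands as $D_{(1)}\le D_{(2)}\le\dots$. Find the largest $q\le|U|/S$ for which $D_{(qS)}$ is attainable, with $q=0$ if there is none. Exponential and binary search do this with $O(\log(2+q))$ programs.

If $q\ge1$, let $\tau=D_{(qS)}$ and let $x$ attain it. Applying (F2) in order of increasing demand gives $X_d^*\ge\min(\tau,D_d)$ for all free $d$. So (1) holds, and closing at $(x,\tau)$ fixes at least $qS$ commodities. The searches only enlarge $Z$, so the bounds on attempts in Lemma 5 remain valid.

Suppose that a search and the success following it take $Z$ to $Z'\ne C$. Together they fix at least $(q+1)S$ commodities. If all of these received their demands, then $X^*$ would show that the largest of these demands was attainable, contrary to the choice of $q$. So some $d\in Z'\setminus Z$ has $X_d^*<D_d$. Also $X_d^*>0$, because the initialization fixed all zero allocations.

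Take a path on which $x^*$ sends flow of $d$. Withdrawing some of this flow stays in $Q(Z)$, so no arc of the path is in $I(Z)$. If none were in $I(Z')$, we could add flow along the path at a relative interior point of $Q(Z')$, contradicting (F1). Hence $I(Z')$ contains a new arc of $A_{sat}$. This happens at most $K$ times.

Put $\mu=|C|/(\bar KS)$. By this argument and Lemma 5, the number of attempts and searches is $O(\bar K\min(1,\sqrt\mu))$. The values $q$ sum to at most $|C|/S$, so concavity gives $\sum\log(1+q)=O(\bar K\log(1+\mu))$. Both quantities are $O(\bar K\log(1+\sqrt\mu))$. ∎

### B. A lower bound for blind weighting schemes

A *blind scheme with $B$ bits* is a deterministic procedure that knows the demands and the size of the instance, but not the paths or capacities. In each round it chooses $s$ and weights $\lambda_1\ge\dots\ge\lambda_s>0$ with $\lambda_1/\lambda_s\le2^B$. It is shown an arbitrary allocation that maximizes $\sum_i\lambda_iX_{(i)}$ over $Q(Z)$. The largest prefix on which this allocation agrees with $X^*$ is then fixed at no cost.

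The schedule of Fig. 2 gives such a scheme if a round counts as a success when it fixes $\min(s,|U|)$ or more commodities. By the proofs of Lemmas 3 and 5, it needs $O(1+|C|/S+\sqrt{K|C|/S})$ rounds with $B=O(S\log N)$. The next theorem shows that the square-root term is necessary in this class, up to a factor $\sqrt{\log N}$.

*Theorem 5:* Let $R,k\ge1$ and $B\ge k^2$ be integers. Every blind scheme with $B$ bits needs at least $R$ rounds on some instance of the path formulation with

$$K=2R(k+1),\qquad|C|=R(2k+2+\lfloor B/k\rfloor).$$

For these instances, $R=\Theta(\sqrt{K|C|/B})$. The case $R=2$ shows that a single round requires $\Omega(K|C|)$ bits.

*Proof:* *The network.* There are $R$ gadgets. Each has layers $0,\dots,k$ of two arcs each. Every arc of a layer $i<k$ has its own *relay* commodity of demand 1, which can use either that arc or both arcs of layer $i+1$.

The other commodities have demands $2,3,\dots$ and form $R$ consecutive blocks of length $\beta=\lfloor B/k\rfloor+2$. Block $j$ contains two consecutive commodities $p_j,q_j$, whose position is chosen later. The only path of $p_j$ uses both arcs of layer 0 in every gadget $j'\ge j$. The only path of $q_j$ uses both arcs of layer $k$ in gadget $j$. All other commodities, and all connections within paths, use private arcs of ample capacity.

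In gadget $j$, the arcs of layer 0 have capacity $\sum_{i\le j}D_{p_i}$. Those of layer $k$ have capacity $D_{q_j}+\frac32$, and the others have capacity 2.

Let $h_d=D_d-X_d$ be the shortfall of $d$. Add the capacity constraints of gadget $j$ with multiplier $2^{k-i-1}$ on layer $i$. This gives

$$2^k\sum_{i\le j}h_{p_i}+\sum_rc_rh_r+h_{q_j}\ge\tfrac12,\tag{9}$$

where $r$ ranges over the relays of gadget $j$ and $1\le c_r<2^k$.

Call $h$ *regular* if it vanishes on relays and $0\le h\le\frac12$. A regular $h$ that satisfies (9) for all $j$ can be routed. To see this, put $\delta=\min(2^{-k-1},\sum_{i\le j}h_{p_i})$ in gadget $j$, and let each relay of layer $i$ send $2^i\delta$ on its own arc and the rest on the next layer.

By (F2) and (9), applied in demand order, the fair allocation has $h_{q_j}=\frac12$ for each $j$ and no other shortfall. It makes (9) tight, so exactly the gadget arcs are saturated.

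*The adversary.* In round $j<R$ we place the pair $p_j,q_j$. We give an answer that is optimal for every placement of the later pairs and fixes nothing beyond block $j$.

Give each free commodity $d$ the weight $\lambda_d$ of its rank in demand order, or $0$ if its rank exceeds $s$. The objective is at most $\sum_d\lambda_d(D_d-h_d)$, with equality for regular $h$. Once pair $j$ is placed, minimize $\sum_d\lambda_dh_d$ subject to $h\ge0$, the fixed allocations and (9) for gadgets $1,\dots,j$.

This relaxation has a regular minimizer. The shortfall of a free relay of gadget $i\le j$ can be moved to $p_i$, which is also free, has no larger weight and has a larger coefficient. The shortfalls of later relays can be set to 0, and all shortfalls can be truncated at $\frac12$. There are now two cases.

- Suppose that all of block $j$ has positive weight. Since $(\beta-1)k>B$, two consecutive members have weight ratio less than $2^k$. Make them $p_j,q_j$. The minimizer has $h_{q_j}=0$, since otherwise moving this shortfall to $p_j$, scaled by $2^{-k}$, would lower the cost. Hence $2^k\sum_{i\le j}h_{p_i}\ge\frac12$, and (9) holds for all later gadgets. The allocation is feasible and optimal, and it differs from $X^*$ at $q_j$.
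- Otherwise all later blocks have weight 0. Place the pair anywhere, take the minimizer and set $h=\frac12$ on all later blocks. This allocation is again feasible and optimal. It differs from $X^*$ at the first commodity of block $j+1$.

After $R-1$ rounds, block $R$ is still free. ∎

## V. Conclusion and Future Work

The exact max-min fair allocation can be computed with $O(\sqrt{|A_{sat}|})$ linear programs of nearly linear size and unit coefficients. The fairness–throughput hybrids of [1] need at most two more programs once $X^*$ is known, so they inherit this count.

Three questions remain open. Theorem 5 covers only blind schemes: can an algorithm that chooses its weights from the paths use fewer programs? Can the count of Theorem 1 be reached deterministically with size $O(N)$? Finally, Lemma 2 certifies an accepted answer for every ratio $M\ge4$, so small ratios can be tried safely. How often they are accepted on real networks is a question for experiments.
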